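# Identifying Band-Limited Content and Its Rhythm via a Sampling-Rate Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

SpeechSplit showed empirically that narrow, downsampled codes can separate what is said from its rhythm. Its theory concerns entropies rather than the physical size of the codes, and it admits entangled optima. We prove that a physical bottleneck can force the separation.

We model speech as an unknown continuous injective function of a latent trajectory, played at an unknown varying speed that is bounded above and below. The trajectory is bounded, ergodic and band-limited, with at least two channels and rich support. The rhythm may depend on it arbitrarily. The autoencoder has a band-limited code, a continuous injective frame-wise decoder, and a rhythm code that acts as a time warp of bounded stretch.

Perfect reconstruction then forces the warp to equal the true rhythm up to a constant tempo, and the code to be a polynomial in the latent state. With equal channel bandwidths and a budget on code length, the polynomial is affine whenever the code rate is below twice the Nyquist rate. The factor two is sharp. For Lipschitz decoders with fading memory, and bi-Lipschitz mixtures of sources interpolated from independent samples, we also find the worst-case long-run tempo error at vanishing loss.

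## 1. Introduction

An utterance traces a path through a space of articulatory and tonal states. Content and pitch determine the path, rhythm determines how fast it is traversed, and timbre determines how each state sounds. Recovering these ingredients without transcriptions would allow each to be edited separately.

SpeechSplit (Qian et al., 2020) does this well in practice. Its authors attribute the success to a design principle: a code with few channels and a low frame rate keeps only what the decoder cannot obtain elsewhere. They also report that choosing these sizes is the hardest part of using the method.

The principle is difficult to justify. A real-valued code has no fixed capacity in bits. Rhythm is not independent of content. Moreover, when both the nonlinear rendering and the clock are unknown, an error in one might be compensated by an error in the other. This raises the question: can the physical size of a code identify content and rhythm, with no labels for either and no independence between them?

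We show that it can, when the latent trajectory is band-limited with at least two channels and the rhythm code enters the decoder only as a time warp. Under the support and bounded-stretch assumptions of Section 4, we prove three results.

1. **Exact identification (Theorem 1).** With a band-limited code and a continuous injective frame-wise decoder, every perfect autoencoder recovers the rhythm up to a constant tempo, and the latent state up to a polynomial map. The code rate bounds the degree. Under additional conditions, content, pitch, rhythm and timbre can all be converted exactly (Corollary 1).
2. **Stability (Theorem 2).** For uniformly bi-Lipschitz frame-wise decoders, affine identification persists as the loss tends to zero on long finite utterances.
3. **Decoders with memory (Theorem 3).** For a concrete source model and Lipschitz decoders with fading memory, vanishing loss requires the code to carry $\rho\ge\rho_*$ real numbers per unit time, where $\rho_*$ is the total Nyquist rate. The long-run tempo error is then at most $2(1-\rho_*/\rho)$, and this bound is sharp.

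The last formula is a precise form of the design principle. The error in the recovered tempo is controlled by the fraction of the bottleneck that the content does not need.

## 2. Related Work

**Speech Disentanglement** AutoVC (Qian et al., 2019) introduced bottleneck tuning to remove timbre. SpeechSplit added separate pitch and rhythm encoders, and Chan et al. (2022) replaced its tuning by signal processing. Letting durations act only by stretching a latent sequence is the length regulator of FastSpeech (Ren et al., 2019). Variable-rate bottlenecks also appear in audio coding (Bralios et al., 2026). Our contribution is the analysis of such architectures.

**Nonlinear Identifiability** Independence alone does not identify a nonlinear mixture (Hyvärinen & Pajunen, 1999). Temporal structure can (Hyvärinen & Morioka, 2017; Hälvä et al., 2021; Schell & Oberhauser, 2023; Chen et al., 2024). These results use independent or conditionally independent components on the observed time axis. A common random warp generally destroys that independence. Von Kügelgen et al. (2021) allow dependence but use paired views. Theorem 1 needs neither independence nor pairs, and assumes no differentiability of the mixing.

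**Bandwidth and Time Warping** Duarte et al. (2012) use band-limitedness to undo scalar distortions when the clock is known. Warped band-limited signals are studied by Clark et al. (1985), Wei & Oppenheim (2007) and Elhami et al. (2018). Clark conjectured that only affine warps keep a band-limited signal band-limited. This holds for restricted classes of warps (Xia & Zhang, 1992; Xia, 2024) but fails for general scalar signals (Azizi et al., 1999). In scalar curve registration, Chakraborty & Panaretos (2021) prove identifiability at rank one and give counterexamples at rank two. We know of no earlier theorem that identifies both an unknown continuous mixing and an unknown warp from bandwidth.

Three ideas in our proofs have precedents. Factoring entire maps through a Riemann surface is in the spirit of Eremenko & Rubel (1996). That a warp preserving a whole band-limited class must be affine appears in Azizi et al. (1999). Counting dimensions against Lipschitz decoders is the method of analog compression (Wu & Verdú, 2010; Gutman & Śpiewak, 2020).

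## 3. Background: Bandwidth and Rhythm

**Bandwidth** A bounded real function is *band-limited to $W$* if its spectrum lies in $[-W,W]$. Equivalently, it extends to an entire function of exponential type at most $W$. Its Nyquist rate is $W/\pi$. Such a function satisfies
$$|x(t+iy)|\le \|x\|_\infty e^{W|y|},\qquad \|x'\|_\infty\le W\|x\|_\infty \tag{1}$$
(Boas, 1954). For a vector $W$, let $\mathcal B_W$ be the space of bounded curves whose $i$th coordinate is band-limited to $W_i$. Curves carry the topology of locally uniform convergence. By (1), closed sup-norm balls of $\mathcal B_W$ are compact in this topology.

**Degree** Multiplication adds bandwidths. For a polynomial $p$, we therefore let $\deg_W p$ be the largest value of $\sum_i\alpha_iW_i$ over its monomials $x^\alpha$. Constants have degree zero.

**Rhythm** A *$K$-warp* is an increasing bijection of $\mathbb R$ that fixes $0$ and has all difference quotients in $[1/K,K]$. The $K$-warps also form a compact set.

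## 4. The Sampling-Rate Bottleneck

### 4.1 Problem Formulation

Speech from speaker $U$ is generated as
$$S(t)=g_U\big(X(\tau(t))\big). \tag{2}$$
The trajectory $X$ carries content and pitch. It takes values in $\overline\Omega$, where $\Omega\subset\mathbb R^d$ is bounded, open and connected. Its law $\mu$ is the same for every speaker. The timbre $g_u:\overline\Omega\to\mathbb R^N$ is continuous and injective. The rhythm $\tau$ is a random warp with a deterministic stretch bound, and may depend on $X$ and $U$ in any way.

Only $S$ and $U$ are observed. The goal is to recover $X$ and $\tau$.

### 4.2 SpeechSplit and Its Limitations

Theorem 1 of Qian et al. (2020) asserts that matching the entropy of each code to that of its component forces disentanglement. As stated, this is false. Let content $C$, rhythm $R$ and pitch $F$ be independent fair bits, and let resampling erase $R$ with probability $1/2$. The codes
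$$Z_c=C,\qquad Z_f=F,\qquad Z_r=R\oplus C$$
meet every hypothesis and reconstruct perfectly, yet $Z_r$ is independent of $R$.

Some further structure is therefore needed. We restrict how the decoder uses the rhythm code, and place no restriction on how the encoder computes it.

### 4.3 The Warped Autoencoder Framework

The encoder is arbitrary and may be randomized. It outputs a code $Z\in\mathcal B_B$ with values in a compact set $Q\subset\mathbb R^k$, and a warp $\hat\tau$ with a deterministic stretch bound. The vector $B$ is the bottleneck: channel $j$ has Nyquist rate $B_j/\pi$. The reconstruction is
$$\hat S(t)=D_U\big(Z(\hat\tau(t))\big), \tag{3}$$
where each $D_u:Q\to\mathbb R^N$ is continuous and injective.

The *residual warp* $\gamma=\hat\tau\circ\tau^{-1}$ is a $K$-warp for some constant $K$. The encoder spends $\gamma(H)$ units of code time on an utterance of latent length $H$. It could evade any rate limit by using longer codes, so we introduce the *length budget*
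$$\mathbb E\,\gamma(H)\le H. \tag{4}$$
If latent time is scaled so that $H$ is the mean duration of the utterance, (4) says that the code is on average no longer than the speech. Expectations are taken for a fixed speaker.

### 4.4 Why Does It Force Decomposition?

*Assumption 1:* We have $d\ge2$, and $X$ is stationary and ergodic with paths in $\mathcal B_W$, where every $W_i>0$.

*Assumption 2:* For each $c\in\Omega$ and $\eta<1$, there is a ball $O$ about $c$ with the following property. The support of $\mu$ contains every $O$-valued finite sum of sinusoids whose $i$th coordinate has frequencies at most $\eta W_i$.

Assumption 2 says that every small in-band fluctuation is approximated, on any finite window, with positive probability.

For example, let $W_i\le\pi$, and let $\psi_i$ be the Fejér kernel with $\hat\psi_i(\omega)=(1-|\omega|/W_i)_+$. Put
$$X_i(t)=\sum_{n\in\mathbb Z}\xi_{i,n}\,\psi_i(t-n-\theta). \tag{5}$$
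Here $(\xi_n)$ is any stationary ergodic sequence with full support in $([-1,1]^d)^{\mathbb Z}$, and $\theta$ is an independent uniform variable on $[0,1]$. Both assumptions hold (Appendix B.1), however strongly the channels depend on one another.

The argument has three steps.

First, perfect reconstruction means that $h=D_u^{-1}\circ g_u$ sends band-limited curves to curves that become band-limited after retiming. By compactness this includes small circles. The image of a circle turns out to lie on an algebraic curve.

Second, we modulate the radius of a circle slowly. Retiming slides points along the image curve, so it cannot hide motion across that curve. The transverse motion must be band-limited in code time for every slow modulation. This forces code time to be linear along the circle.

Third, a map that sends uniformly traversed circles to trigonometric polynomials of bounded degree is a polynomial. Then $Z$ and $h\circ X$ are band-limited parametrizations of the same curve, and for a typical multichannel curve they differ only by a constant speed.

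**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix a speaker $u$. Suppose the autoencoder (3) satisfies $\hat S=S$ on $\mathbb R$ almost surely. Then $h=D_u^{-1}\circ g_u$ is a polynomial map on $\overline\Omega$, and there is a random constant $a>0$ such that, almost surely,*
$$\hat\tau=a\tau,\qquad Z(as)=h(X(s))\ \text{ for all }s,\qquad \deg_W h_j\le aB_j\ \text{ for all }j. \tag{6}$$
*If (4) holds for some $H>0$, then $\deg_W h_j\le B_j$. If, in addition, all source channels have bandwidth $W$ and all code channels have bandwidth $B$, then:*

1. *necessarily $B\ge W$;*
2. *if $B<2W$, then $h$ is affine and injective;*
3. *if $B=W$, then also $\hat\tau=\tau$.*

The proof is in Appendix A. The number of code channels is unrestricted, and the rhythm is identified up to tempo at every finite code rate.

The proof also shows that $(X,\tau)$ is a function of $(S,U)$, so the solution $Z=X$, $\hat\tau=\tau$ is available to the encoder. The factor two is sharp: at $B=2W$, the entangled code $(X_1,\,X_2+X_1^2,\,X_3,\dots,X_d)$ also reconstructs perfectly.

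## 5. Consequences and Extensions

### 5.1 Converting Rhythm, Pitch and Timbre

Write $X=(X_c,X_f)$, where the content channels have bandwidth $W_c$ and the pitch channels have bandwidth $W_f<W_c$. Give the code $Z=(Z_c,Z_f)$ the same channel counts and bandwidths.

**Corollary 1.** *Suppose the hypotheses of Theorem 1 and the budget (4) hold for every speaker.*

*(a) For each speaker, $\hat\tau=\tau$, $Z_f=A_fX_f+b_f$ and $Z_c=A_cX_c+p(X_f)$, with $A_c,A_f$ invertible and $p$ a polynomial map.*

*(b) Suppose also that $X_c(0)$ and $X_f(0)$ are independent, and that $Z_c(0)$ and $Z_f(0)$ are independent for each speaker. Then $p$ is constant.*

*(c) Suppose further that the law of $Z(0)$ is the same for all speakers, and that neither $X_c(0)$ nor $X_f(0)$ has a nontrivial affine symmetry in law. Then decoding content, pitch and rhythm codes from three utterances, with any speaker label $u$, almost surely gives*
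$$g_u\big(X_c^{(1)},X_f^{(2)}\big)\circ\tau^{(3)}.$$

The additional statistical conditions involve single frames only. The proof is in Appendix B.2.

### 5.2 Imperfect Reconstruction

Fix a speaker and drop the subscript $u$. Call a sequence of autoencoders *consistent* if they share the constant $K$, satisfy (4) at horizons $H_n\to\infty$, and
$$\frac1{H_n}\,\mathbb E\int_0^{H_n}\big|\hat S_n(\tau^{-1}(s))-g(X(s))\big|^2ds\longrightarrow0 .$$
Up to constant factors, this is the usual mean squared loss. Let $t_n$ be an independent uniform time in $[0,H_n]$. The *tempo error* on windows of length $T$ is
$$\mathcal E_n(T)=\mathbb E\left|\frac{\gamma_n(t_n+T)-\gamma_n(t_n)}{T}-1\right|.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with common source bandwidth $W$ and common code bandwidth $B\in[W,2W)$. Take a consistent sequence of autoencoders (3) with a common $Q$ and uniformly bi-Lipschitz decoders. Then there are injective affine maps $h_n$ with*
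$$\mathbb E\big|Z_n(\gamma_n(t_n))-h_n(X(t_n))\big|^2\to0,$$
*and $\limsup_n\mathcal E_n(T)\le2(1-W/B)$ for every $T>0$.*

The proof is in Appendix B.3.

### 5.3 Decoders with Memory

Practical decoders are neither frame-wise nor injective. Let the code now be any sequence $z=(z_m)$ in $[-1,1]^k$, with $\nu$ frames per unit of code time. Its *physical dimension* is $\rho=k\nu$.

A *fading-memory decoder* maps $z$ to an $L$-Lipschitz curve $Y_z:\mathbb R\to\mathbb R^N$. Shifting $z$ by one frame shifts $Y_z$ by $1/\nu$, and for every $r>0$,
$$|Y_z(s)-Y_{z'}(s)|\le L\max_{|m/\nu-s|\le r}|z_m-z'_m|+\beta(r), \tag{7}$$
where $\beta(r)\to0$ as $r\to\infty$. The reconstruction is $\hat S=Y_Z\circ\hat\tau$. This covers Lipschitz convolutional networks and contractive bidirectional recurrent networks, followed by interpolation.

Such a decoder can undo local recodings and local displacements in time. We therefore ask about the tempo over long windows.

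**Theorem 3.** *Let $d\ge2$, and let $X$ be the source (5), where the $\xi_{i,n}$ are independent and have bounded densities. Let $g$ be bi-Lipschitz, and put $\rho_*=\sum_iW_i/\pi$. Every consistent sequence of autoencoders with fading-memory decoders and common $k,\nu,L,\beta$ satisfies $\rho\ge\rho_*$ and*
$$\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \mathcal E_n(T)\le2\Big(1-\frac{\rho_*}{\rho}\Big).$$

The proof is in Appendix C. Its main point is that the warp, although it is a whole function transmitted free of charge, cannot lower the physical dimension needed for the content.

### 5.4 Varying the Bottleneck

The two tempo bounds cannot be improved uniformly in the regularity constants. Take equal source bandwidths, $k=d$ and $\rho>\rho_*$. Choose $\rho_*/\rho<a_0<1<a_1$, and let the encoder draw $a\in\{a_0,a_1\}$ with mean one. Set $\hat\tau=a\tau$ and $Z_m=X(m/(a\nu))$.

The curve $X(\cdot/a)$ has bandwidth at most $W/a_0<\pi\nu$. A fixed rapidly decaying interpolation kernel, followed by clipping and $g$, therefore reconstructs it exactly. The budget holds, and the tempo error is
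$$2(1-a_0)\,\frac{a_1-1}{a_1-a_0}.$$
This tends to $2(1-\rho_*/\rho)$ as $a_0\downarrow\rho_*/\rho$ and $a_1\to\infty$. For Theorem 2, use $Z=X(\cdot/a)$ with $a_0=W/B$.

## 6. Conclusion

For multichannel band-limited trajectories with rich support, a limit on the code's sampling rate identifies the clock and constrains the nonlinear rendering at once. With a frame-wise decoder, any finite rate fixes the rhythm up to tempo. With equal bandwidths and the length budget, a rate below twice Nyquist fixes the state up to an affine map, and the Nyquist rate fixes the tempo.

The results require the rhythm code to act as a warp, so they do not cover the unmodified SpeechSplit decoder. They concern exact optima and vanishing loss, and give neither a convergence rate nor a guarantee for gradient descent.

## A. Proof of Theorem 1

The proof consists of five lemmas. It uses two classical results.

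- **Pólya (1926).** Let $f_1,f_2$ be nonconstant entire functions. If $f_1$ has positive order and $f_1\circ f_2$ has finite order, then $f_2$ is a polynomial, and $\operatorname{ord}(f_1\circ f_2)=\deg f_2\cdot\operatorname{ord}f_1$.
- **Szpilrajn** (Hurewicz & Wallman, 1941, Ch. VII). A subset of Euclidean space homeomorphic to a disc has positive two-dimensional Hausdorff measure.

**Lemma 1.1.** *Let $x,z:\mathbb R\to\mathbb R^k$ be nonconstant, bounded and band-limited. Suppose $z\circ\gamma=x$ for an increasing homeomorphism $\gamma$ of $\mathbb R$.*

*(a) Either $\gamma$ is affine, or $x(\mathbb R)$ lies in a compact set of finite length.*

*(b) Suppose $z$ is locally injective and $z\circ\sigma=z$ for some increasing homeomorphism $\sigma\ne\mathrm{id}$. Then $z$ is a periodic trigonometric polynomial and $\gamma$ is affine.*

*Proof.* Let $\mathcal R$ be the set of irreducible germs of complex analytic curves in $\mathbb C^k$, at all base points. Each germ has a normalization. This is an injective holomorphic parametrization by a disc, through which every nonconstant holomorphic map of a small disc into the germ factors uniquely. These charts make each component of $\mathcal R$ a Riemann surface. The base-point map $q:\mathcal R\to\mathbb C^k$ is holomorphic and nowhere locally constant.

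Taking images of germs lifts the entire extensions of $x$ and $z$ to holomorphic maps $u,v:\mathbb C\to\mathcal R$, with $x=q\circ u$ and $z=q\circ v$. If $z'(\gamma(t))\ne0$, then $\gamma$ is analytic near $t$, so $u(t)=v(\gamma(t))$. Such $t$ are dense, and hence $u=v\circ\gamma$ on $\mathbb R$.

Both maps therefore land in one component $R$. It is noncompact because $q$ is nonconstant, and it receives a nonconstant map from $\mathbb C$. By uniformization, $R$ is $\mathbb C^*$ or $\mathbb C$.

*Case $R=\mathbb C^*$.* Write $u=e^{u_1}$ and $v=e^{v_1}$. A nonconstant coordinate of $q\circ\exp$ is periodic, so it has order at least one. By Pólya's theorem, $u_1$ and $v_1$ are affine. The continuous function $u_1-v_1\circ\gamma$ takes values in $2\pi i\mathbb Z$, so $\gamma$ is affine.

Moreover, $q\circ\exp=z\circ v_1^{-1}$ has exponential type, so $q$ is a Laurent polynomial. Thus $z(s)$ is a finite sum $\sum c_ne^{n\alpha s}$. Boundedness forces $\alpha\in i\mathbb R$.

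*Case $R=\mathbb C$.* Complex conjugation of germs is an antiholomorphic involution of $R$ that fixes $u(\mathbb R)=v(\mathbb R)$ pointwise. Choose the affine coordinate so that it is ordinary conjugation. Then $u$ and $v$ are real on $\mathbb R$.

If $u(\mathbb R)$ is bounded, then $x(\mathbb R)$ lies in the image of a compact interval under $q$, which has finite length. Otherwise $q$ is bounded on a half-line. By Phragmén–Lindelöf, its nonconstant coordinates have order at least $1/2$. So $u$ and $v$ are polynomials of degree at most two, with the same real range. Either both are affine, or $u-m$ and $v-m$ are multiples of squares for a common constant $m$. Since $\gamma$ is increasing, it is affine in both situations. This proves (a).

For (b), apply the construction to $z\circ\sigma=z$. If $R=\mathbb C$, the real function $v$ takes some value twice, so it has a local extremum. Near that point $z=q\circ v$ is not injective. Hence $R=\mathbb C^*$, and the first case gives both conclusions. ∎

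Fix the speaker. Let $\mathcal X$ be the compact space of $\overline\Omega$-valued curves in $\mathcal B_W$. By Assumption 2, the support of $X(0)$ is $\overline\Omega$. Perfect reconstruction therefore gives $g(\overline\Omega)\subset D(Q)$. So $h=D^{-1}\circ g$ is defined, continuous and injective, and
$$Z\circ\gamma=h\circ X\quad\text{almost surely.} \tag{8}$$
Only the joint law in (8) is used below.

Call $(z,\gamma)$ a *partner* of $x\in\mathcal X$ if $z\in\mathcal B_B$ is $Q$-valued, $\gamma$ is a $K$-warp, and $z\circ\gamma=h\circ x$. Put $\bar B=\max_jB_j$ and $\omega=\frac14\min_iW_i$. Fix $c_0\in\Omega$. Let $O$ be the ball given by Assumption 2 for $\eta=1/2$, with radius $r_0$, and let $O'$ be the concentric open ball of radius $r_0/8$.

**Lemma 1.2.** *Every $x\in\operatorname{supp}\mu$ has a partner, and $h$ is Lipschitz on $O'$.*

*Proof.* The triples $(x,z,\gamma)$ with $z\circ\gamma=h\circ x$ form a compact set. Its projection to $\mathcal X$ is closed and has full measure by (8). This proves the first claim.

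By (1), the curves $h\circ x$ with $x\in\operatorname{supp}\mu$ have a common Lipschitz constant. Two points of $O'$ at distance $\ell$ can be written as $x(0)$ and $x(t)$, where $x(t)=c+\frac{r_0}{2}v\sin\omega t$, $v$ is a unit vector, and $0\le t\le\pi\ell/(\omega r_0)$. This curve lies in $\operatorname{supp}\mu$, which proves the second claim. ∎

Let $\Delta$ be a nonempty intersection of $O'$ with a two-dimensional plane, and identify it isometrically with a disc in $\mathbb C$. Let $G\subset\Delta$ be the set where $h|_\Delta$ is differentiable with rank two. Put $M=\lfloor K\bar B/\omega\rfloor$.

**Lemma 1.3.** *Let $x(t)=c+re^{i\omega t}$ be a circle in $\Delta$, at almost every point of which $h|_\Delta$ is differentiable. Suppose it meets $G$ in positive length. Then $h\circ x$ is a trigonometric polynomial in $\omega t$ of degree at most $M$, and almost every point of the circle lies in $G$.*

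*Proof.* Let $(z,\gamma)$ be a partner of $x$. The curve $z$ is locally injective, and it is invariant under $\sigma(s)=\gamma(\gamma^{-1}(s)+2\pi/\omega)$. By Lemma 1.1(b), $z$ is a periodic trigonometric polynomial, and the warp of any other partner of $x$ is a constant multiple of $\gamma$.

*A transverse coordinate.* The Zariski closure of $z(\mathbb R)$ is an irreducible algebraic curve whose ideal has finitely many real generators. Outside finitely many points, the common kernel of their differentials is the tangent line. So at almost every point of the circle that lies in $G$, some generator $P$ has $d(P\circ h|_\Delta)\ne0$.

Since $P\circ h$ vanishes on the circle, its tangential derivative is zero. We can therefore fix a generator $P$ for which the radial derivative $m(t)$ of $P\circ h$ at $x(t)$ is nonzero on a set of positive measure.

*Modulation.* Let $0<\epsilon\le\omega$, and let $b(t)$ be one of $1$, $\cos\epsilon t$, $\sin\epsilon t$. For small $\delta>0$, the curve
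$$x_\delta(t)=c+(r+\delta b(t))e^{i\omega t}$$
lies in $\Delta$ and has frequencies at most $2\omega$. It therefore has a partner $(z_\delta,\gamma_\delta)$. The functions $\delta^{-1}P\circ z_\delta$ have type at most $\bar B\deg P$. They are uniformly bounded, because $h$ is Lipschitz and
$$\delta^{-1}P(z_\delta(\gamma_\delta(t)))=\delta^{-1}\big[P(h(x_\delta(t)))-P(h(x(t)))\big]. \tag{9}$$

Let $\delta\to0$ along a sequence on which these functions, $z_\delta$ and $\gamma_\delta$ all converge. The limit of $(z_\delta,\gamma_\delta)$ is a partner of $x$, so its warp is a multiple of $\gamma$. After rescaling the argument, (9) yields a bounded band-limited function $f_b$ with
$$f_b(\gamma(t))=b(t)\,m(t)\quad\text{for almost every }t.$$

Write $f$ for the function obtained from $b=1$. It is not identically zero. Combining the other two choices gives an entire function $\Phi_\epsilon$ of exponential type with
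$$\Phi_\epsilon(s)=e^{i\epsilon\gamma^{-1}(s)}f(s). \tag{10}$$
By continuity, (10) holds for all real $s$.

*Linearity of the clock.* By (10), the meromorphic function $\Phi_\epsilon/f$ equals $(\Phi_{\epsilon/n}/f)^n$ for every $n\ge1$. Its order of vanishing at each point is thus divisible by every $n$, so it has no zeros or poles. By Hadamard's factorization theorem, it equals $e^{\alpha s+\alpha'}$. Comparing with (10) shows that $\gamma^{-1}$ is affine. Hence $\gamma(t)=at$ with $a\le K$.

Now $h(x(t))=z(at)$ has period $2\pi/\omega$ and type at most $K\bar B$. This proves the first claim.

Also $m(t)=f(at)\ne0$ and $(h\circ x)'(t)\ne0$ almost everywhere. The differential $dP$ annihilates the tangential derivative of $h$ but not its radial derivative. So these two derivatives are linearly independent almost everywhere on the circle. ∎

**Lemma 1.4.** *The map $h$ is a polynomial on $\overline\Omega$.*

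*Proof.* The set $h(\Delta)$ is homeomorphic to a disc. By Szpilrajn's theorem and the area formula for Lipschitz maps, $G$ has positive area.

By Rademacher's and Fubini's theorems, almost every circle in $\Delta$ satisfies the differentiability hypothesis of Lemma 1.3. Such a circle meets $G$ in zero length or in full length. Consider the map
$$(c,r,\vartheta,\vartheta')\mapsto(c+re^{i\vartheta},\,c+re^{i\vartheta'}),$$
defined for circles in $\Delta$ and distinct angles. It is a submersion onto the pairs of distinct points of $\Delta$. The preimage of $G\times(\Delta\setminus G)$ is null, so that set is null. Hence $G$ has full area.

Lemma 1.3 now applies to almost every circle. By continuity, every circle in $\Delta$ satisfies
$$\int_0^{2\pi}h(c+re^{i\vartheta})\,e^{\pm i(M+1)\vartheta}\,d\vartheta=0 .$$
The same holds, on a smaller disc, for any mollification $\tilde h$ of $h|_\Delta$. Taylor expansion as $r\to0$ gives $\partial^{M+1}\tilde h=\bar\partial^{M+1}\tilde h=0$. All derivatives of order $2M+1$ therefore vanish. Passing to the limit, $h|_\Delta$ is a polynomial of degree at most $2M$.

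Since $d\ge2$, every segment in $O'$ lies in some such $\Delta$. Lagrange interpolation, one coordinate at a time, shows that $h$ is a polynomial near $c_0$. The point $c_0$ was arbitrary and $\Omega$ is connected, so a single polynomial represents $h$ on $\overline\Omega$. ∎

Call $x\in\operatorname{supp}\mu$ *typical* if its translates are dense in $\operatorname{supp}\mu$. By ergodicity, almost every path is typical.

**Lemma 1.5.** *If $x$ is typical and $p$ is a real polynomial, then $p\circ x$ has type exactly $\deg_Wp$.*

*Proof.* The upper bound is immediate. Suppose $p\circ x$ has type at most $b$. This property is closed and translation invariant, so it holds on all of $\operatorname{supp}\mu$.

Apply it to $y_i(t)=c_i+\delta\cos\omega_it$, with $c\in\Omega$, rationally independent $\omega_i\in(0,W_i)$, and small $\delta$. Let $\alpha$ maximize $\sum\alpha_i\omega_i$ among the monomials of $p$. By rational independence, only monomials divisible by $x^\alpha$ can contribute the frequency $\sum\alpha_i\omega_i$ to $p\circ y$. By maximality, $x^\alpha$ is the only such monomial. So this frequency is present, and it is at most $b$. Now let $\omega_i\to W_i$. ∎

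*Proof of Theorem 1.* By Lemma 1.4, $h\circ X$ is bounded and band-limited. For typical $X$, the closure of its range is $h(\overline\Omega)$, which has positive two-dimensional measure. Lemma 1.1(a), applied to (8), gives $\gamma(s)=as$.

Then $h_j\circ X=Z_j(a\,\cdot)$ has type at most $aB_j$, and Lemma 1.5 gives (6). The budget says $\mathbb Ea\le1$, so $\deg_Wh_j\le B_j$.

With equal bandwidths, (6) reads $W\deg h\le aB$, and $\deg h\ge1$. This gives claims 1 and 2. If $B=W$, then $a\ge1$ almost surely, so $a=1$. ∎

Finally, suppose two typical paths are related by a warp. Lemma 1.1(a) makes the warp linear, and Lemma 1.5 makes its slope one. So $(S,U)$ determines $(X,\tau)$ almost surely, as claimed in Section 4.4.

## B. Additional Proofs

### B.1 The Source (5)

We have $\psi_i\ge0$ and, by Poisson summation, $\sum_n\psi_i(t-n)=1$. So $X\in\mathcal B_W$ takes values in $[-1,1]^d$, and we take $\Omega=(-1,1)^d$. The process is a factor of the suspension flow over $(\xi_n)$, so it is stationary and ergodic.

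Poisson summation also gives $\sum_ne^{i\omega n}\psi_i(t-n)=\hat\psi_i(\omega)e^{i\omega t}$ for $|\omega|<W_i$. Choose a real integrable $\chi_i$ with $\hat\chi_i=1/\hat\psi_i$ on $[-\eta W_i,\eta W_i]$. This is possible because compactly supported Lipschitz functions have integrable Fourier transforms.

A curve $x$ as in Assumption 2 is then produced by $\theta=0$ and $\xi_{i,n}=c_i+(\chi_i*(x_i-c_i))(n)$. These coefficients lie in $[-1,1]$ when $O$ is small. Since $X$ depends continuously on $(\xi,\theta)$, the curve $x$ is in the support. ∎

### B.2 Proof of Corollary 1

(a) The degree bounds say that $h_f$ is affine in $x_f$ alone and that $h_c=A_cx_c+p(x_f)$. Injectivity of $h$ makes $A_c$ invertible. By invariance of domain, $h(\Omega)$ is open, so $A_f$ is invertible. Then (6) gives $a\ge1$, and the budget gives $a=1$.

(b) At time zero, $Z_f$ and $X_f$ determine each other. Therefore $\mathbb E[Z_c\mid X_f]=A_c\mathbb EX_c+p(X_f)$ is constant. The support of $X_f(0)$ has interior points, so $p$ is constant.

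(c) For speakers $u$ and $v$, the two blocks of $h_v^{-1}\circ h_u$ are affine symmetries of the laws of $X_c(0)$ and $X_f(0)$. Hence $h_u=h_v$. By independence, $\overline\Omega$ is a product set, so the recombined trajectory stays in $\overline\Omega$. The claim follows from $D_u\circ h=g_u$. ∎

### B.3 Proof of Theorem 2

Put $r_n(T)=(\gamma_n(t_n+T)-\gamma_n(t_n))/T$. Integrating over $t_n$ and using (4) gives
$$\mathbb E\,r_n(T)\le\frac{\mathbb E\gamma_n(H_n)+KT}{H_n}\le1+o(1).$$
Since $|r-1|=2(1-r)_++(r-1)$, it follows that
$$\mathcal E_n(T)\le2\,\mathbb E(1-r_n(T))_++o(1). \tag{11}$$

Take any subsequence. The sets $D_n(Q)$ have bounded diameter and, because the loss vanishes, stay in a bounded region. Along a further subsequence, $D_n$ converges uniformly to a bi-Lipschitz map $D$, and the recentred triples
$$\big(X(t_n+\cdot),\ Z_n(\gamma_n(t_n)+\cdot),\ \gamma_n(t_n+\cdot)-\gamma_n(t_n)\big)$$
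converge in law to some $(X,Z,\gamma)$. The first marginal is $\mu$.

For fixed $s$, the laws of $t_n+s$ and $t_n$ differ by at most $|s|/H_n$ in total variation. So $D(Z(\gamma(s)))=g(X(s))$ almost surely, and by continuity this holds for all $s$ at once. The limit also satisfies (4).

By Theorem 1, $h=D^{-1}\circ g$ is affine and injective, and $\gamma(s)=as$ with $a\ge W/B$. Along this subsequence, $\mathbb E|Z_n(\gamma_n(t_n))-h(X(t_n))|^2\to0$, and (11) gives the tempo bound. The original subsequence was arbitrary, so both claims follow. ∎

## C. Proof of Theorem 3

In this appendix, $C$ denotes constants independent of $\epsilon$, $T$ and the decoder. Constants $C_\epsilon$ may also depend on $\epsilon$. We take $0<\epsilon<1$ and $T$ large.

We use two standard facts.

- **Sampling identity.** If $f_1,f_2\in L^2$ have spectrum in $[-\pi,\pi]$, then $\sum_nf_1(n+\theta)\overline{f_2(n+\theta)}=\int f_1\overline{f_2}$.
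- **Rudelson & Vershynin (2015).** If finitely many independent real variables have densities bounded by $b$, then any $m$ orthonormal linear combinations of them have joint density at most $(Cb)^m$.

The second fact extends to infinite combinations. Condition on all but finitely many variables, keeping enough that the truncated Gram matrix is at least $I/2$.

**Lemma 3.1.** *For every $0<\rho'<\rho_*$, uniformly over $y\in\mathcal X$,*
$$\Pr\Big(\sup_{[0,T]}|X-y|\le\epsilon\Big)\le\epsilon^{\rho'T}e^{CT+C_\epsilon}.$$

*Proof.* Condition on $\theta$. Choose $b_i>\pi/W_i$ with $\sum_i1/b_i=\rho'$. Choose real even Schwartz functions $\phi_i$, with spectrum inside $(-W_i,W_i)$, whose $b_i\mathbb Z$-translates are orthonormal. For this it suffices to make the $2\pi/b_i$-periodization of $|\hat\phi_i|^2$ equal to $b_i$.

Let $\chi_i\in L^1$ have Fourier transform $\hat\phi_i/\hat\psi_i$. Then
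$$\int X_i(t)\chi_i(t-jb_i)\,dt=\sum_n\xi_{i,n}\,\phi_i(n+\theta-jb_i).$$
By the sampling identity, these are orthonormal combinations of the $\xi_{i,n}$. On the event in question, each combination with $jb_i\in[C_\epsilon,T-C_\epsilon]$ lies in a prescribed interval of length $C\epsilon$. Their number $m$ satisfies $\rho'T-C_\epsilon\le m\le CT$, and the probability is at most $(C\epsilon)^m$. ∎

Call $x$ *regular* if $x'$ has no real zero, and every $v\in\mathcal B_W$ that is parallel to $x'$ at each point of $[0,1]$ is a constant multiple of $x'$.

**Lemma 3.2.** *Almost every path is regular.*

*Proof.* Condition on $\theta$. For fixed $\zeta\in\mathbb C$, the sampling identity shows that the numbers $\psi_2'(\zeta-n-\theta)$ are not all zero. Hence $X_2'(\zeta)\ne0$ almost surely. The zeros of $X_1'$ are countable and independent of $X_2$. So $X_1'$ and $X_2'$ almost surely have no common complex zero.

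For real $t$, we have $\sum_n\psi_i'(t-n-\theta)^2=\|\psi_i'\|_2^2$. Thus $(X_1'(t),X_2'(t))$ has a uniformly bounded density, and $\Pr(|X'(t)|\le\delta)\le C\delta^2$. Since $X''$ is bounded, a grid of spacing $\delta$ gives
$$\Pr\Big(\min_{[n,n+1]}|X'|\le\delta\Big)\le C\delta .$$
So $X'$ has no real zero. By Borel–Cantelli, $|X'(t)|\ge c(1+|t|)^{-2}$ for a random $c>0$.

Now let $v$ be parallel to $X'$ on $[0,1]$. The identities $v_iX_j'=v_jX_i'$ extend to $\mathbb C$. Therefore $\lambda=v_1/X_1'=v_2/X_2'$ is entire, and $v=\lambda X'$. As an entire quotient of functions of exponential type, $\lambda$ has exponential type. It grows polynomially on $\mathbb R$, so its spectrum is compact.

Suppose $\lambda\not\equiv0$. Convex hulls of compact supports add under convolution (Hörmander, 1983, Theorem 4.3.3). By Lemma 1.5, the spectrum of $X_1'$ has convex hull $[-W_1,W_1]$, and this interval contains the spectrum of $v_1$. So the spectrum of $\lambda$ is $\{0\}$, and $\lambda$ is a polynomial. Since $v$ is bounded and, by ergodicity, $X'$ does not tend to zero, $\lambda$ is constant. ∎

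The next lemma shows that discarding the timing of a path loses arbitrarily few dimensions per unit time. Call a family of paths *$(A,\epsilon)$-matched* if, for any two members $x,y$ and any $t\in[1,T-1]$, there is $t'$ with
$$|t'-t|\le1/A,\qquad |y(t)-x(t')|\le\epsilon .$$

**Lemma 3.3.** *For each $\eta\in(0,1)$, there are $A>1$ and sets $\mathcal G_T$ with $\mu(\mathcal G_T)\ge1-\eta$ such that the following holds. Every $(A,\epsilon)$-matched subset of $\mathcal G_T$ splits into at most $\epsilon^{-\eta T}e^{CT}$ pieces, each of sup-norm diameter at most $A\epsilon$ on $[C_\epsilon,T-C_\epsilon]$.*

*Proof.* Put $J=2/\eta$ and $\kappa=1/25$. Scales $\delta$ range over the positive integer powers of $\kappa$.

*Margins.* For each $\delta$ there is $R_\delta\ge J$ with the following property. If $x,y\in\mathcal X$ and $|y-x|\le\delta$ on $[-R_\delta,R_\delta]$, then
$$|y_i(\zeta)-x_i(\zeta)|\le2\delta e^{W_i|\operatorname{Im}\zeta|}\quad\text{for }|\zeta|\le1/\delta. \tag{12}$$
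Otherwise, a limit of counterexamples with growing margins would violate (1).

*Good paths.* Call $x$ *$A$-good* if the following implication holds for every $\delta\le1/A$ and $y\in\mathcal X$. Suppose that

- $|y-x|\le\delta$ on $[-R_\delta,R_\delta]$, and
- each $t\in[0,1]$ has a $t'$ with $|t'-t|\le1/A$ and $|y(t)-x(t')|\le\delta/A$.

Then, on $[0,J]$, the difference $y-x$ is within $\kappa\delta/8$ of a constant multiple of $x'$.

The sets of good paths increase with $A$. Their complements are projections of Borel sets, so they are $\mu$-measurable.

Every regular $x$ is $A$-good for large $A$. If not, take counterexamples $(A_n,\delta_n,y_n)$ with $A_n\to\infty$. By (12), a subsequence of $v_n=(y_n-x)/\delta_n$ converges locally uniformly to some $v\in\mathcal B_W$. For $t\in[0,1]$, the matched times satisfy $t_n'\to t$ and $|x(t_n')-x(t)|\le2\delta_n$. Since $x'(t)\ne0$, we get $t_n'-t=O(\delta_n)$, and
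$$v_n(t)=x'(t)\,\frac{t_n'-t}{\delta_n}+o(1).$$
So $v$ is parallel to $x'$ on $[0,1]$, and hence is a constant multiple of $x'$. This contradicts the choice of $y_n$.

*Choice of $\mathcal G_T$.* For $\delta\le1/(J+1)$, the functions $(y-x)/\delta$ satisfying (12) are uniformly bounded and uniformly Lipschitz on $[0,J]$. They can be divided into $N_0\ge3$ classes of diameter at most $\kappa$, where $N_0$ depends only on $J$ and $W$.

By Lemma 3.2, we can fix $A\ge J+1$ such that a path fails to be $A$-good with probability at most $\eta/\log N_0$. Call a block $[jJ,(j+1)J]\subset[0,T]$ *bad* for $x$ if $x(jJ+\cdot)$ is not $A$-good. Let $\mathcal G_T$ consist of the paths with at most $T/(J\log N_0)$ bad blocks. Markov's inequality gives $\mu(\mathcal G_T)\ge1-\eta$.

*Refinement.* Suppose a piece of a matched family has diameter at most $\delta$ on an interval $I\subset[1,T-1]$, where $A\epsilon\le\delta\le1/A$. Fix a member $x$, and consider the blocks in $I$ at distance at least $R_\delta$ from its endpoints.

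On a good block, every difference $y-x$ has norm at most $\delta$ and lies within $\kappa\delta/8$ of the line $\mathbb Rx'$. Cut the part of that line with norm at most $2\delta$ into segments of length at most $\kappa\delta/2$. This gives at most $9/\kappa$ classes of diameter at most $\kappa\delta$. On a bad block, $N_0$ classes suffice.

The piece therefore splits into at most
$$(9/\kappa)^{T/J}e^{T/J}\le\kappa^{-2T/J}=\kappa^{-\eta T}$$
parts. Each has diameter at most $\kappa\delta$ on the interval obtained by shortening $I$ by $R_\delta+J$ at both ends.

Start at the largest scale not exceeding $1/A$, where $e^{CT}$ pieces suffice by (1). Refine until the scale is below $A\epsilon$. The number $l$ of steps satisfies $\kappa^l\ge\epsilon$, and the total margin lost does not depend on $T$. This gives the stated bound. ∎

*Proof of Theorem 3.* Fix $0<a<\rho_*/\rho$. Choose $\rho'<\rho_*$ and an arbitrarily small $\eta>0$ with $\rho a+\eta<\rho'$. Take $A$ and $\mathcal G_T$ from Lemma 3.3.

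For a given decoder, let $\mathcal S$ consist of the $x\in\mathcal G_T$ that admit a short code. This means that there are $z$, $s_0$ and a $K$-warp $\gamma$ with
$$\gamma(T)\le aT,\qquad \sup_{t\in[0,T]}\big|Y_z(s_0+\gamma(t))-g(x(t))\big|\le\epsilon .$$
By shift equivariance we may take $s_0\in[0,1/\nu)$. Choose $r$ with $\beta(r)\le\epsilon$, and classify the members of $\mathcal S$ by recording

- $s_0$, to accuracy $\epsilon$;
- the frames $z_m$ with $m/\nu\in[-r,\,aT+1/\nu+r]$, to accuracy $\epsilon$;
- $\gamma$ on $[0,T]$, to accuracy $1/(AK)$.

There are at most $\epsilon^{-\rho aT}e^{CT+C_\epsilon}$ classes.

Let $x,y$ lie in one class, with warps $\gamma_x,\gamma_y$. For $t\in[1,T-1]$, the time $t'=\gamma_x^{-1}(\gamma_y(t))$ satisfies $|t'-t|\le1/A$. By (7) and the Lipschitz bounds on $Y_z$ and $g^{-1}$, we have $|y(t)-x(t')|\le C\epsilon$. So each class is $(A,C\epsilon)$-matched.

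Lemmas 3.3 and 3.1, with stationarity, now bound the outer measure of $\mathcal S$ by
$$\epsilon^{(\rho'-\rho a-\eta)T}\,e^{CT+C_\epsilon}.$$
Fix $\epsilon$ small enough that this tends to zero as $T\to\infty$. The convergence is uniform over decoders.

Return to the consistent sequence. The errors $s\mapsto\hat S_n(\tau^{-1}(s))-g(X(s))$ are uniformly Lipschitz, and their mean square tends to zero. For fixed $T$, their supremum on $[t_n,t_n+T]$ is therefore at most $\epsilon$ with probability tending to one. Since $X(t_n+\cdot)$ has law $\mu$,
$$\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \Pr\big(r_n(T)\le a\big)\le\eta,$$
where $r_n(T)$ is as in Appendix B.3.

The budget gives $\mathbb E\,r_n(T)\le1+o(1)$, so $a(1-\eta)\le1$. Letting $\eta\to0$ and $a\uparrow\rho_*/\rho$ shows that $\rho\ge\rho_*$.

Finally, (11) uses only the budget and the stretch bound. It gives
$$\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \mathcal E_n(T)\le2(1-a)+2\eta .$$
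Letting $\eta\to0$ and $a\uparrow\rho_*/\rho$ again completes the proof. ∎
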